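# The Smallest Enclosing Ball of Balls: A Short Proof of the Unique Sink Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer and Gärtner showed that the problem of finding the smallest ball through the origin that dominates a set of signed balls induces a *unique sink orientation* of the cube, provided that the ball centers are linearly independent and no ball contains the origin. We prove this theorem under the same assumptions, using only linear algebra and the pigeonhole principle.

A closed formula assigns a candidate solution to every vertex of the cube, and a single inequality compares any two candidates. Counting then gives each face exactly one sink. Existence and uniqueness of the optimal solutions of the underlying nonconvex programs follow along the way. We need no compactness argument, no auxiliary convex program and no Karush-Kuhn-Tucker theorem.

## 1. Introduction

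The problem SEBB asks for the smallest ball enclosing $n$ given balls in $\mathbb{R}^d$. This note concerns the combinatorial structure of its small instances.

**Exact algorithms.** For fixed $d$, SEBB can be solved in linear time, either by Megiddo's method [8] or as an LP-type problem [7]. The LP-type approach requires a subroutine for at most $d+2$ balls. Fischer and Gärtner [3] showed that Welzl's algorithm for points [11] can fail for balls. They reduced the small instances to a problem in which the radii carry signs and the origin is fixed on the boundary. Their main structural result [3, Theorem 6.9] says that this problem induces a unique sink orientation when the centers are linearly independent and no ball contains the origin. See also Fischer's dissertation [2].

**Unique sink orientations.** An orientation of the cube graph is a *unique sink orientation* (USO) if each face has exactly one sink. Stickney and Watson [9] found such orientations in P-matrix linear complementarity problems, and Szabó and Welzl [10] developed their combinatorial theory. USOs also arise from smallest enclosing balls of points [6], and from strictly convex and linear programs [5]; see [4] for an overview.

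For balls, the difficulty is that the relevant programs have a nonconvex constraint and a lexicographic objective. The proof in [3] first establishes unique solvability of all these programs. It then replaces each by one of two convex programs, verifies Slater's condition, and applies the Karush-Kuhn-Tucker theorem to both. The two sets of optimality conditions are merged, a version of Welzl's lemma is derived, and finally the sinks are characterized.

**Our contribution.** We prove the theorem of Fischer and Gärtner in full, degenerate inputs included, by arguing in the opposite direction. We write down one candidate solution per vertex (Lemma 3.1), prove one comparison lemma (Lemma 3.2), and obtain the sinks by counting (Lemma 4.1 and Theorem 4.2). Each sink then solves the program of its face. We therefore never have to show in advance that an optimum exists or that it has multipliers, which is where most of the work in [3] goes. The proof quotes no outside result.

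The ingredients have precedents. The properties in Lemma 3.1 are the optimality conditions of [3, Theorem 6.6] in the case of equality constraints only, and that paper already evaluates vertices by linear equations and one quadratic equation. Reading edge directions from the signs of slacks and multipliers goes back to [9] and is used in [3]. Lemma 3.2 adapts the usual argument that multipliers certify optimality. The condition in Lemma 4.1, and the counting that exploits it, are due to Szabó and Welzl [10]. Our verification of it is modeled on the sign argument for uniqueness in P-matrix complementarity problems [1]. What we add is the observation that, for the programs of [3], this condition can be checked directly and can replace the optimization theory.

## 2. Basics

We use the definitions of [3]. A *signed ball* $B=B(c_B,\rho_B)$ has a center $c_B\in\mathbb{R}^d$ and a radius $\rho_B\in\mathbb{R}$ of either sign. A signed ball $D$ *dominates* $B$ if $\|c_D-c_B\|\le\rho_D-\rho_B$, and it does so *marginally* if equality holds. For nonnegative radii, these notions are containment and internal tangency.

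Throughout, $T$ is a set of signed balls with linearly independent centers, none of which contains the origin. Thus $\kappa_B:=\|c_B\|^2-\rho_B^2>0$ for all $B\in T$. Inversion in the unit sphere maps $B$ to the ball with center and radius

$$d_B=c_B/\kappa_B,\qquad \sigma_B=\rho_B/\kappa_B .$$

The vectors $d_B$ are linearly independent, and the proof of the main theorem uses nothing else about the data.

The *slack* of a pair $(v,\alpha)\in\mathbb{R}^d\times\mathbb{R}$ at $B\in T$ is

$$s_B(v,\alpha)=v^Td_B+\alpha-\sigma_B .$$

We write $(u,\beta)\preceq(v,\alpha)$ if $\|u\|<\|v\|$, or if $\|u\|=\|v\|$ and $\beta\le\alpha$. Any two pairs are comparable. For $V\subseteq U\subseteq T$ with $U\ne\emptyset$, consider the program

$$
\begin{array}{lll}
\mathcal{P}_{\mathbf 0}(U,V)\quad & \text{minimize} & (v,\alpha)\text{ with respect to }\preceq\\
& \text{subject to} & s_B(v,\alpha)\ge0,\quad B\in U\setminus V,\\
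& & s_B(v,\alpha)=0,\quad B\in V,\\
& & \|v\|\ge1 .
\end{array}
$$

Theorem 4.2 will show that it has exactly one optimal solution, denoted by $\mathrm{val}(U,V)$. By convention, $\mathrm{val}(\emptyset,\emptyset)=(\mathbf 0,-\infty)$. Section 4.1 recalls how this value encodes a smallest ball.

The *cube* has the subsets of $T$ as vertices. Two of them are adjacent if their symmetric difference $J\oplus K$ has one element. Its *faces* are the intervals $[V,U]=\{J\mid V\subseteq J\subseteq U\}$ for $V\subseteq U\subseteq T$. A *sink* of a face is a vertex of it that has no outgoing edge within the face.

## 3. Candidate solutions

We begin by attaching a pair $x_J$ to each vertex $J$. No optimality is claimed for it yet.

**Lemma 3.1.** *For every nonempty $J\subseteq T$ there are a pair $x_J=(v,\alpha)$ and real numbers $\lambda^J_B$, $B\in J$, such that $v=\sum_{B\in J}\lambda^J_Bd_B$ and, with $\mu=\sum_{B\in J}\lambda^J_B$,*

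*(i) $s_B(x_J)=0$ for all $B\in J$;*

*(ii) $\|v\|\ge1$ and $\mu\ge0$, and $\|v\|=1$ if $\mu>0$;*

*(iii) $\lambda^J_B>0$ for some $B\in J$.*

*Proof.* By linear independence, the span of $\{d_B\mid B\in J\}$ contains unique vectors $a$ and $w\neq\mathbf 0$ with

$$a^Td_B=\sigma_B,\qquad w^Td_B=1,\qquad B\in J. \tag{1}$$

Write $a=p+\tau w$ with $p$ orthogonal to $w$, and set

$$t=\frac{\sqrt{\max(0,\,1-\|p\|^2)}}{\|w\|},\qquad v=p+tw,\qquad \alpha=\tau-t. \tag{2}$$

The vector $v$ lies in the same span, which defines the $\lambda^J_B$. Since $v+\alpha w=a$, Eq. (1) gives (i). Next, $\|v\|^2=\max(1,\|p\|^2)$ and $\mu=w^Tv=t\|w\|^2$, which gives (ii). Finally, the $\lambda^J_B$ have a nonnegative sum and are not all zero, so (iii) holds. □

We put $\lambda^J_B=0$ for $B\notin J$. For the empty set, we put $x_\emptyset=(\mathbf 0,-\infty)$, with all slacks equal to $-\infty$. By linear independence, for all $J,K\subseteq T$,

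$$x_J=x_K\quad\Longrightarrow\quad\lambda^J=\lambda^K. \tag{3}$$

The next lemma will be applied twice: to compare $x_J$ with another candidate, and to compare it with a feasible solution of a program.

**Lemma 3.2.** *Let $J\neq\emptyset$, and let $y=(u,\beta)$ satisfy $\|u\|\ge1$ and*

$$\lambda^J_B\,s_B(y)\ge0\qquad\text{for all }B\in J. \tag{4}$$

*If $y\preceq x_J$, then $y=x_J$.*

*Proof.* Let $x_J=(v,\alpha)$ and $\mu$ be as in Lemma 3.1. For $B\in J$, part (i) of that lemma gives $s_B(y)=(u-v)^Td_B+(\beta-\alpha)$. Summing (4) over $J$, we get

$$0\le(u-v)^Tv+\mu(\beta-\alpha).$$

The last term is at most zero. Indeed, if $\mu>0$ then $1\le\|u\|\le\|v\|=1$, so $y\preceq x_J$ means $\beta\le\alpha$. Hence $u^Tv\ge\|v\|^2$, and

$$\|u-v\|^2\le\|u\|^2-\|v\|^2\le0 .$$

Thus $u=v$, and therefore $\beta\le\alpha$. For a ball $B$ with $\lambda^J_B>0$, condition (4) gives $\beta-\alpha=s_B(y)\ge0$. So $\beta=\alpha$. □

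## 4. The unique sink orientation

For $J\subseteq T$, define

$$\mathrm{out}(J)=\{B\in J\mid\lambda^J_B\le0\}\ \cup\ \{B\in T\setminus J\mid s_B(x_J)<0\}.$$

In particular, $\mathrm{out}(\emptyset)=T$. These sets will turn out to list the outgoing edges at each vertex.

**Lemma 4.1.** *For distinct $J,K\subseteq T$, some $B\in J\oplus K$ lies in exactly one of $\mathrm{out}(J)$ and $\mathrm{out}(K)$.*

*Proof.* If one of the sets is empty, say $K$, take any $B\in J$ with $\lambda^J_B>0$. Otherwise, we may assume $x_K\preceq x_J$ by symmetry. Suppose that $\mathrm{out}(J)$ and $\mathrm{out}(K)$ agree on $J\oplus K$.

For $B\in J\setminus K$, this means that $\lambda^J_B\le0$ if and only if $s_B(x_K)<0$. For $B\in J\cap K$, we have $s_B(x_K)=0$. So $y=x_K$ satisfies (4), and Lemma 3.2 yields $x_K=x_J$. By (3), also $\lambda^K=\lambda^J$.

Now take any $B\in J\oplus K$. The common slack at $B$ is zero because one of the two sets contains $B$. The common coefficient at $B$ is zero because the other does not. Hence $B$ belongs to $\mathrm{out}(\cdot)$ for the first set and not for the second, a contradiction. □

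We can now prove the theorem of Fischer and Gärtner. Part (i) below is their Lemma 6.1(i). Part (ii), together with part (iii) for the whole cube, gives their Theorem 6.9.

**Theorem 4.2.** *Let $T$ be a set of signed balls in $\mathbb{R}^d$ with linearly independent centers, none of which contains the origin.*

*(i) For $V\subseteq U\subseteq T$ with $U\ne\emptyset$, the program $\mathcal{P}_{\mathbf 0}(U,V)$ has a unique optimal solution $\mathrm{val}(U,V)$.*

*(ii) The orientation $\mathcal O$ of the cube given, for $B\notin J$, by*

$$J\to J\cup\{B\}\quad:\Longleftrightarrow\quad\mathrm{val}(J,J)\ne\mathrm{val}(J\cup\{B\},J)$$

*is a USO.*

*(iii) The sink $S$ of a face $[V,U]$ satisfies $\mathrm{val}(S,S)=\mathrm{val}(U,V)$, and it is contained in every $J\in[V,U]$ with $\mathrm{val}(J,J)=\mathrm{val}(U,V)$. In particular, the sink of the cube is a basis of $T$, that is, it is inclusion-minimal with $\mathrm{val}(S,S)=\mathrm{val}(T,\emptyset)$.*

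*Proof.* Applied to adjacent vertices, Lemma 4.1 shows that the rule

$$J\to J\oplus\{B\}\quad\Longleftrightarrow\quad B\in\mathrm{out}(J)$$

gives each edge exactly one direction. Call this orientation $\mathcal O'$.

Fix a face $[V,U]$. Any two of its vertices differ only within $U\setminus V$. By Lemma 4.1, the map

$$J\mapsto\mathrm{out}(J)\cap(U\setminus V)$$

is therefore injective on the face. The face has as many vertices as $U\setminus V$ has subsets, so exactly one vertex $S$ is mapped to $\emptyset$. This vertex is the unique sink of the face, and $\mathcal O'$ is a USO.

(i) Let $U\ne\emptyset$. Then $S\ne\emptyset$, because $\mathrm{out}(\emptyset)=T$. As $S$ is the sink,

$$\lambda^S_B>0\quad(B\in S\setminus V),\qquad s_B(x_S)\ge0\quad(B\in U\setminus S). \tag{5}$$

By Lemma 3.1 and the second half of (5), $x_S$ is feasible for $\mathcal{P}_{\mathbf 0}(U,V)$. Any feasible $y$ has zero slack on $V$ and nonnegative slack on $S\setminus V$. By the first half of (5), it satisfies (4) with $J=S$. Lemma 3.2 now shows that $x_S$ is the unique optimal solution. We have proved

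$$\mathrm{val}(U,V)=x_S,\qquad\text{and in particular}\qquad\mathrm{val}(J,J)=x_J. \tag{6}$$

By our conventions, (6) also holds for $U=\emptyset$ and for $J=\emptyset$.

(ii) We show that $\mathcal O=\mathcal O'$. Let $B\notin J$. If $B\notin\mathrm{out}(J)$, then $J$ is the sink of the edge $[J,J\cup\{B\}]$ in $\mathcal O'$, and (6) gives $\mathrm{val}(J\cup\{B\},J)=x_J=\mathrm{val}(J,J)$. If $B\in\mathrm{out}(J)$, then $\mathrm{val}(J,J)=x_J$ has negative slack at $B$. The pair $\mathrm{val}(J\cup\{B\},J)$ has nonnegative slack at $B$, so the two values differ.

(iii) The equation $\mathrm{val}(S,S)=\mathrm{val}(U,V)$ follows from (6). If $J\in[V,U]$ has the same value, then $x_J=x_S$, and so $\lambda^J=\lambda^S$ by (3). By (5), every $B\in S\setminus V$ has $\lambda^J_B>0$ and thus lies in $J$. Since $V\subseteq J$, we conclude that $S\subseteq J$. □

### 4.1. Consequences

For completeness, we derive two further facts from [3], still under our assumptions on $T$. Neither was used above.

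Let $\mathrm{b}_{\mathbf 0}(U,V)$ be the set of signed balls that dominate all balls of $U$ and marginally dominate the origin and all balls of $V$.

**Corollary 4.3.** *Let $V\subseteq U\subseteq T$ with $U\neq\emptyset$, and let $\mathrm{val}(U,V)=(\tilde v,\tilde\alpha)$. The set $\mathrm{b}_{\mathbf 0}(U,V)$ is nonempty if and only if $\|\tilde v\|=1$ and $\tilde\alpha<0$. In that case, its unique smallest member has center $-\tilde v/(2\tilde\alpha)$ and radius $-1/(2\tilde\alpha)$.*

*Proof.* A ball that marginally dominates the origin has the form $D=B(\rho v,\rho)$ with $\|v\|=1$ and $\rho\ge0$. If $\rho=0$, it dominates no $B\in T$, because $\kappa_B>0$. For $\rho>0$, put $\alpha=-1/(2\rho)$. Expanding the squares gives

$$(\rho-\rho_B)^2-\|\rho v-c_B\|^2=2\rho\,\kappa_B\,s_B(v,\alpha).$$

If this number is nonnegative, then $\rho\ge\rho_B$, since otherwise $\|c_B\|\le\rho+(\rho_B-\rho)=\rho_B$, contradicting $\kappa_B>0$. So $D$ dominates $B$ exactly when $s_B(v,\alpha)\ge0$, and it does so marginally exactly when $s_B(v,\alpha)=0$.

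The members of $\mathrm{b}_{\mathbf 0}(U,V)$ thus correspond bijectively to the feasible pairs with $\|v\|=1$ and $\alpha<0$. These pairs strictly precede all other feasible pairs, and $\rho$ increases strictly with $\alpha$. The claim follows from Theorem 4.2(i). □

The version of Welzl's lemma in [3, Lemma 6.7] precedes the USO theorem there. Here it is a corollary.

**Corollary 4.4.** *Let $V\subseteq U\subseteq T$ and $B\in U\setminus V$, and let $x=\mathrm{val}(U\setminus\{B\},V)$. Then*

$$\mathrm{val}(U,V)=\begin{cases}x,&\text{if }s_B(x)\ge0,\\ \mathrm{val}(U,V\cup\{B\}),&\text{otherwise.}\end{cases}$$

*Proof.* Let $S$ be the sink of $[V,U\setminus\{B\}]$, so that $x=x_S$. If $s_B(x)\ge0$, then $S$ is also the sink of $[V,U]$. Otherwise, the sink of $[V,U]$ lies in the opposite facet $[V\cup\{B\},U]$ and is the sink of that facet. In both cases, (6) gives the claim. □

Finally, Eqs. (1) and (2) are all that is needed to evaluate a vertex. Computing $\mathrm{out}(J)$ takes two linear systems with the Gram matrix of $\{d_B\mid B\in J\}$ and one square root, for a total of $O(d^3)$ operations. For rational input, $t^2$ is rational and all quantities lie in $\mathbb{Q}(t)$, so their signs can be determined in rational arithmetic. The sink-finding algorithms of [10] therefore apply with the same cost per vertex as in [3].
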